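# Evolutionary Stability and Positive Definite Dynamics: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hopkins (1995, Proposition 5) states that every regular ESS is asymptotically stable under every positive definite dynamic. A polynomial example with four strategies shows that this is false on the boundary of the simplex. We prove it under one further condition, the inequality asserted in the last line of the original proof: near the ESS, a weighted share of the strategies outside its support must be falling. A single Lyapunov function handles both interior and boundary equilibria. The further condition is automatic if the ESS is fully mixed, or if the matrix defining the dynamic has no positive entry off its diagonal. The matrices of the replicator dynamics, population fictitious play and gradient learning all have this sign pattern.

*Journal of Economic Literature* classification numbers: C72, C73, D83.

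Keywords: Games, Learning, Evolution, Lyapunov Functions.

## 1 Introduction

A prediction about adaptive behaviour is more convincing if it does not depend on exactly how agents adapt. Hopkins (1995) observed that several models of learning and evolution in a large population take a common form, in which the vector of payoffs is multiplied by a symmetric positive semi-definite matrix. His main theorem, Proposition 5, says that a regular Evolutionarily Stable Strategy (ESS) is asymptotically stable under all such "positive definite" dynamics. Our references throughout are to the version of November 1995.

His proof has two stages. The first linearises the dynamic on the face of the simplex that contains the ESS, and locates the eigenvalues by a calculation with complex eigenvectors. The second, following Zeeman (1981), argues that a weighted share $\Lambda$ of the remaining strategies is falling, so that the population approaches that face.

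Other arguments are available for parts of the problem. For a fully mixed ESS the simplest we know is that of Hofbauer and Sigmund (1990), who use a quadratic Lyapunov function $V$. Mertikopoulos and Sandholm (2018) allow the ESS to lie on the boundary, but their stability theorem requires the dynamic to be generated by the Hessian of a convex function. For other classes of dynamics, Sandholm (2010) and Zusai (2020) treat boundary equilibria by adding to a Lyapunov function a term for the unused strategies. One must then show that the fall in this term outweighs any rise in the other.

Our proof uses instead the larger of the two old functions, $\max\{V,\Lambda\}$. Where $V$ is the larger, the population is so close to the face that the calculation of Hofbauer and Sigmund still applies. Where $\Lambda$ is the larger, only the sign of $\dot\Lambda$ matters. We need no eigenvalues, no linearisation theorem, no comparison of rates, and no further argument to join stability within the face to attraction toward it. Taking a maximum of Lyapunov functions is a familiar device in control theory (for example, Jiang, Mareels and Wang, 1996). For a fully mixed ESS our proof reduces to that of Hofbauer and Sigmund. The simplification is that the boundary is now covered by the same calculation.

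We do not prove the theorem word for word, because it is false. The second stage of the original proof obtains $\dot\Lambda<0$ by discarding a term which need not be the smaller one. Section 5 gives a positive definite dynamic under which even a strict Nash equilibrium is unstable. We therefore state $\dot\Lambda<0$ as a condition, so that the theorem of Section 3 covers every case in which that step of the original proof is correct. Section 4 derives the condition from simple properties of the dynamic.

## 2 Games and Dynamics

A single population plays a symmetric game with $n\ge2$ strategies and payoff matrix $A$. Its state is a point $x$ in the simplex $S_n$. We write $u=(1,\dots,1)$, $e_i$ for the $i$th unit vector, and $|\cdot|$ for the Euclidean norm.

**Definition:** A state $q$ is an *ESS* if $x\cdot Aq\le q\cdot Aq$ for all $x\in S_n$, and $x\cdot Ax<q\cdot Ax$ for every $x\neq q$ for which equality holds. It is *regular* if every pure best reply to $q$ belongs to its support $I_q$.

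**Definition:** A *positive definite dynamic* is an equation

$$\dot x=Q(x)Ax \tag{1}$$

where the $n\times n$ matrix $Q(x)$ satisfies the following on $S_n$.

1. $Q$ is continuously differentiable.
2. $Q_{ij}(x)=0$ for all $j$ whenever $x_i=0$.
3. $Q(x)u=0$.
4. $z\cdot Q(x)z>0$ for every vector $z$ that is not constant on the support of $x$.
5. $Q(x)$ is symmetric.

These are Hopkins's five conditions, with the meaning of the fourth on the boundary made explicit. In the interior it asks for positivity whenever $z$ is not a multiple of $u$. On the boundary Condition 2 makes that impossible, so the requirement is applied within each face, which is how the original proof uses it.

By Condition 1, $Q$ is Lipschitz. Condition 2 then gives a constant $L$ such that

$$|Q_{ij}(x)|\le Lx_i. \tag{2}$$

Since also $u\cdot\dot x=0$, solutions of (1) are unique and remain in $S_n$.

Now fix a regular ESS $q$ and put

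$$\xi=x-q,\qquad \lambda=(q\cdot Aq)u-Aq,\qquad \Lambda=\lambda\cdot x .$$

The number $\lambda_i$ is the loss from playing $i$ against $q$. It is zero for $i\in I_q$ and, by regularity, positive otherwise. Thus $\Lambda\ge0$, with equality exactly on the face spanned by $I_q$. From Condition 3, symmetry and (2),

$$\dot x=Q(x)A\xi-Q(x)\lambda,\qquad Q(x)\lambda=O(\Lambda). \tag{3}$$

In particular $q$ is a rest point. Here and below, the constants implied by $O(\cdot)$ do not depend on $x$. The additional condition is the following.

**Condition 6.** $\dot\Lambda<0$ at every state sufficiently near $q$ at which $\Lambda>0$.

## 3 Stability of Regular ESSs

Let $T=\{z: u\cdot z=0,\ z_i=0\text{ for } i\notin I_q\}$ be the space of directions along the face of $q$. We begin with two elementary facts.

**Lemma 1** *There are a constant $c>0$ and a symmetric positive definite $n\times n$ matrix $G$ such that, for all $z\in T$,*

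$$z\cdot Az\le-c|z|^2\qquad\text{and}\qquad Q(q)Gz=z .$$

**Proof:** For small nonzero $z\in T$, the point $x=q+z$ lies in $S_n$ and $z\cdot Aq=0$. The definition of an ESS gives $0>z\cdot Ax=z\cdot Az$. The first claim follows by homogeneity and compactness of the unit sphere of $T$.

By Conditions 2, 3 and 5, $Q(q)$ maps $T$ into itself. By Condition 4 it is positive definite there. Let $G$ be its inverse on $T$ and the identity on $T^\perp$. □

**Proposition 1** *A regular ESS is asymptotically stable under every positive definite dynamic that satisfies Condition 6 at that ESS.*

**Proof:** Put

$$V=\xi\cdot G\xi,\qquad W=\max\{V,\Lambda\}.$$

The function $W$ is continuous, zero at $q$ and positive elsewhere. Consider a state $x\ne q$ near $q$.

If $\Lambda\ge V$, then $\Lambda>0$, and $\dot\Lambda<0$ by Condition 6.

If $V\ge\Lambda$, then $\Lambda=O(|\xi|^2)$, and so $x_i=O(|\xi|^2)$ for each $i\notin I_q$. Transferring these shares to one strategy in $I_q$ shows that $\xi=z+O(|\xi|^2)$ for some $z\in T$. Since $Q$ is Lipschitz, (3) becomes $\dot x=Q(q)Az+O(|\xi|^2)$. By symmetry and Lemma 1,

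$$\begin{aligned}\dot V=2G\xi\cdot\dot x&=2Gz\cdot Q(q)Az+O(|\xi|^3)\\&=2z\cdot Az+O(|\xi|^3)\\&\le-2c|\xi|^2+O(|\xi|^3)<0 .\end{aligned} \tag{4}$$

Thus each function that attains the maximum has a negative derivative. Hence $W$ has a negative right derivative along solutions at every $x\neq q$ near $q$, and Lyapunov's usual argument applies. For small $r>0$ the sets $\{W\le r\}$ are compact, forward invariant neighbourhoods of $q$ in $S_n$, and they shrink to $q$ as $r\to0$. This gives stability. For a solution starting in one of them, the $\omega$-limit set is invariant and $W$ is constant on it, so that set is $\{q\}$. □

Condition 6 played no part in (4). Under any positive definite dynamic, therefore, $V$ is falling near $q$ wherever it exceeds $\Lambda$. An escape from a regular ESS has to be led by the strategies outside its support.

## 4 Learning and Evolutionary Dynamics

We next show how Condition 6 can be read off from the matrix $Q$.

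**Proposition 2** *Let $q$ be a regular ESS and let (1) be a positive definite dynamic. Condition 6 holds, and so $q$ is asymptotically stable, in each of these cases:*

*(a) $q$ is fully mixed;*

*(b) $Q_{ij}(x)\le0$ for all $i\ne j$ and all $x$ near $q$;*

*(c) $\lambda\cdot Q(x)\lambda\ge k\Lambda$ for some $k>0$ and all $x$ near $q$.*

**Proof:** In case (a), $\Lambda$ is identically zero and there is nothing to check. So suppose that $q$ is not fully mixed. By (3),

$$\dot\Lambda=-\lambda\cdot Q\lambda+Q\lambda\cdot A\xi. \tag{5}$$

If $x$ is near $q$ and $\Lambda>0$, the support of $x$ contains strategies both inside and outside $I_q$, so $\lambda\cdot Q\lambda>0$ by Condition 4. It is therefore enough to show that $|Q\lambda|=O(\lambda\cdot Q\lambda)$, for then the first term in (5) dominates when $\xi$ is small.

In case (c) this follows from $Q\lambda=O(\Lambda)$. In case (b), put $f_{ij}=-Q_{ij}\ge0$. Conditions 3 and 5 give $Q=\sum_{i<j}f_{ij}(e_i-e_j)(e_i-e_j)^{\mathsf T}$. If $\delta$ is the smallest nonzero value of $|\lambda_i-\lambda_j|$, then

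$$|Q\lambda|\le\sqrt2\sum_{i<j}f_{ij}|\lambda_i-\lambda_j|\le\frac{\sqrt2}{\delta}\sum_{i<j}f_{ij}(\lambda_i-\lambda_j)^2=\frac{\sqrt2}{\delta}\,\lambda\cdot Q\lambda .\qquad\square$$

The replicator dynamics have the matrix $R(x)=\operatorname{diag}(x)-xx^{\mathsf T}$, which falls under (b). So do the matrices of both learning models in Hopkins (1995). Under population fictitious play, $-Q_{ij}$ is a density of agents indifferent between $i$ and $j$. Under gradient learning, it is a population average of products of choice probabilities, each divided by the agent's total weight. We follow the original in treating these matrices as functions of $x$ that satisfy Conditions 1 to 5. On that footing, its conclusion holds for all three models at every regular ESS, with no additional hypothesis.

Case (c) makes precise the order-of-magnitude estimate in the original proof. It also shows that any failure of the theorem can be removed by a small perturbation. If $m$ is the smallest positive $\lambda_i$, then

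$$\lambda\cdot R\lambda=\sum_i\lambda_i^2x_i-\Lambda^2\ge(m-\Lambda)\Lambda. \tag{6}$$

So whenever $Q$ satisfies Conditions 1 to 5, the matrix $Q+\epsilon R$ satisfies them together with (c), for every $\epsilon>0$.

For the mixed strategy replicator dynamics, $Q$ is the covariance matrix of the mixed strategies $y$ in the population, and $\lambda\cdot Q\lambda$ is the variance of $\lambda\cdot y$. If $y$ ranges over a fixed finite set, the calculation in (6) gives (c), with $m$ the smallest positive value of $\lambda\cdot y$. For a general distribution of mixed strategies we do not claim that Condition 6 holds at a boundary ESS.

## 5 Dynamics without Condition 6

It remains to show that Conditions 1 to 5 are not enough on their own. We add a fourth strategy to Rock-Paper-Scissors, a type of construction used for a different purpose by Viossat (2007). Let

$$A=\begin{pmatrix}-1&1&-3&-1\\-3&-1&1&-1\\1&-3&-1&-1\\0&0&0&0\end{pmatrix},\qquad q=e_4. \tag{7}$$

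Since $Aq=(-1,-1,-1,0)$, the state $q$ is a strict Nash equilibrium, and hence a regular ESS.

**Proposition 3** *In the game (7), $q$ is not Lyapunov stable under a certain positive definite dynamic whose matrix is polynomial in $x$.*

**Proof:** Let $i$ and $j$ run over $1,2,3$, counted modulo 3, and put

$$s=x_1+x_2+x_3,\qquad b_i=x_{i+1}-x_{i-1},\qquad h=\sum_i x_ib_i^2 .$$

Then $\sum_i b_i=\sum_i x_ib_i=0$. The payoffs are $(Ax)_i=2b_i-1$ and $(Ax)_4=0$, so that $x\cdot Ax=-s$. Define

$$a_i=s(e_i-q)-(1-b_i)(x-q),\qquad Q(x)=x_4\sum_i x_i\,a_ia_i^{\mathsf T}+s^5R(x).$$

Conditions 1 and 5 are clear. Condition 3 holds because $a_i\cdot u=0$ and $Ru=0$. For Condition 2, the fourth row of $Q$ has the factor $x_4$. Row $j\le3$ has the factor $x_j$, since $(a_i)_j=-(1-b_i)x_j$ when $i\ne j$. For Condition 4, let $z$ be nonconstant on the support of $x$. Then $x\neq q$, so $s>0$. Since $z\cdot Rz$ is the variance of $z$ under $x$, we have $z\cdot Qz\ge s^5\,z\cdot Rz>0$.

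To find the dynamic, note that

$$a_i\cdot Ax=sb_i,\qquad \sum_i x_ib_i(a_i)_j=x_j(sb_j+h),\qquad (RAx)_j=x_j(2b_j-x_4).$$

Therefore

$$\dot x_j=x_j(\alpha b_j+\beta),\qquad\text{where }\ \alpha=x_4s^2+2s^5,\quad \beta=x_4(sh-s^5).$$

It follows that $\dot s=\beta s$ and $\frac{d}{dt}(x_1x_2x_3)=3\beta x_1x_2x_3$. So $x_1x_2x_3/s^3$ is constant along solutions with $s>0$. This is the familiar constant of motion of zero-sum Rock-Paper-Scissors. In particular the set

$$C=\{x\in S_4:\ s>0,\ \ 32\,x_1x_2x_3=s^3\}$$

is invariant. It contains the points $(s/2,\,s/4,\,s/4,\,1-s)$, which come arbitrarily close to $q$.

On $C$ the shares $x_1,x_2,x_3$ are positive and not all equal, so $h>0$. Let $\mu\in(0,1]$ be the minimum of $h$ on the compact set $C\cap\{s=1\}$. Since $h$ is homogeneous of degree three in $(x_1,x_2,x_3)$, we have $h\ge\mu s^3$ throughout $C$. Hence, at points of $C$ with $s\le\mu/2$,

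$$\dot s=x_4(s^2h-s^6)\ge(1-s)\,s^5(\mu-s)\ge\mu s^5/4 .$$

Every solution starting in $C$ with $s<\mu/2$, however close to $q$, therefore reaches $s=\mu/2$ in finite time. □

The example locates the error in the original proof. Here $\Lambda=s$, and the two terms of (5) are

$$-\lambda\cdot Q\lambda=-x_4(s^2h+s^6),\qquad Q\lambda\cdot A\xi=2x_4s^2h .$$

That proof keeps the first and discards the second. On $C$ near $q$, the second is almost twice as large in absolute value.

We know of no earlier counterexample within the class of positive definite dynamics. It may be compared with the theorem of Sandholm (2014), under which a strict equilibrium is stable if the correlation between growth rates and payoffs near it is both positive and bounded away from zero.

## 6 Conclusion

Symmetry and positive definiteness are enough to control movement along the face that contains a regular ESS. They do not prevent inferior strategies from invading, even at a strict equilibrium. Once the weighted share of those strategies is known to be falling, stability follows from the single function $\max\{V,\Lambda\}$. This proviso is empty for a fully mixed ESS, and it holds for every positive definite dynamic with nonpositive off-diagonal entries. The general statement thus needs correcting, but the correction imposes no new restriction on its application to fictitious play and gradient learning.
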